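# A Short Proof of the Bias and Variance Formulae for Local Linear Quasi-Likelihood Estimation with Repeated Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ruckstuhl, Welsh and Carroll (2000) found that, for clusters of fixed size, the local linear quasi-likelihood estimator of a regression function can have a larger variance than the pooled estimator. We give a short proof. Eliminating the slope before taking limits leaves exact scalar formulae for the conditional bias and variance. For smooth designs, the bias formula and the order of the variance follow whenever $h\to0$, $nh\to\infty$ and a certain determinant, by which the original proof also divides, is nonzero. In the variance component model with independent and identically distributed covariates this determinant never vanishes, and the published constant describes the conditional variance if and only if $nh^3\to\infty$. The same argument covers the pooled estimator, nonnegatively weighted component estimators and the modified quasi-likelihood estimator.

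*Key words and phrases:* Clustered data, instrumental variables, local linear regression, quasi-likelihood, variance components.

## 1. Introduction

Suppose that $n$ independent clusters, each of fixed size $J\ge2$, follow the model

$$Y_{ij}=\alpha_i+m(X_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J. \tag{1}$$

The $\alpha_i$ and $\varepsilon_{ij}$ are centred, have positive variances $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$, and are independent of each other and of the covariates. Write $X_i$ and $Y_i$ for the vectors from cluster $i$, $e$ for the vector of ones, and $\sigma^2=\sigma_\alpha^2+\sigma_\varepsilon^2$. Then $\Sigma=\operatorname{cov}(Y_i\mid X_i)=\sigma_\varepsilon^2I+\sigma_\alpha^2ee^\top$. Where (1) is not mentioned, we keep the same conditional mean but allow $\Sigma=(\sigma_{jk})$ to be any fixed positive definite matrix. The aim is to estimate $m(x_0)$, and we shift the origin so that $x_0=0$.

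Ruckstuhl, Welsh and Carroll (2000), hereafter RWC, compared several local linear estimators in this setting. We take their Theorem 2 as the main theorem. It shows that the quasi-likelihood method of Severini and Staniswalis (1994), which uses $\Sigma$, can do worse than pooling, which ignores it. We also prove their Theorems 1 and 3, which supply the other side of the comparison, and we keep their numbering.

The proof in RWC is the closest earlier one known to us. It expands a design matrix with a diverging entry, approximates a fourfold sum for the covariance of the estimating function, and multiplies out a sandwich formula. We instead combine the two estimating equations so that the slope drops out exactly. The estimator is then a weighted mean, and its bias and variance are ratios of kernel averages. For ordinary local linear regression this elimination gives the familiar weights of Fan (1992). The fact that pairs from one cluster contribute negligibly to kernel averages is central to RWC and to Lin and Carroll (2000), who study more general kernel estimating equations. Shimizu (2024) treats the pooled estimator when cluster sizes may grow.

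Section 2 deals with pooled and component estimation, and Section 3 with quasi-likelihood estimation. Three restrictions that are tacit in RWC appear in the statements: nonnegative component weights, a nonzero determinant and, for the variance constant only, $nh^3\to\infty$. We prove that none can be dropped. Section 4 comments on the two-step estimator of RWC. All proofs are in the Appendix, and they use no result from RWC.

Let $\phi$ be the joint density of $X_i$. For a function $G$ on $\mathbb R^J$, put

$$I_k(G;x)=\int_{\{u:\,u_k=x\}}G\phi,\qquad I_k(G)=I_k(G;0),$$

where the integral is over the other $J-1$ coordinates. Thus $f_k(x)=I_k(1;x)$ is the density of $X_{ik}$, and $I_k(G;x)=f_k(x)E\{G(X_i)\mid X_{ik}=x\}$. Our conditions are as follows.

**C-1** The kernel $K$ is a bounded, even probability density that vanishes outside $[-M,M]$, and $\int y^2K(y)\,dy=1$.

**C-2** Every bandwidth $h$ satisfies $h\to0$ and $nh\to\infty$.

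**C-3** The function $m$ is twice differentiable at $0$.

**C-4** The $X_i$ are independent with common density $\phi$, which is continuous at almost every point of each hyperplane $\{u_k=0\}$. Each $f_k$ is finite, positive and continuous at $0$.

The ordinary quasi-likelihood estimator needs one more condition, on the bivariate densities $f_{jk}$.

**C-5** For $j\ne k$, the function $x\mapsto I_k(u_j^r;x)=\int y^rf_{jk}(y,x)\,dy$ is finite near $0$. It is differentiable at $0$ for $r=0,1$ and continuous at $0$ for $r=2$.

These conditions ask for less smoothness than those of RWC, who use five derivatives of $m$ in Theorem 2. The comparison involves two points of interpretation. First, RWC list a smooth density in addition to the marginal ones, and we take it to be the joint density. Second, they state their integrability conditions at $x_0$ and use them to differentiate under the integral sign. Condition C-5 is the part of that step which we need.

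Write $K_h(x)=h^{-1}K(x/h)$, $K_{ik}=K_h(X_{ik})$ and $\gamma(r)=\int y^rK^2(y)\,dy$. Densities and derivatives shown without an argument are evaluated at $0$, and $F=\sum_kf_k$. Bias and variance are conditional on the covariates. For a bias, $\approx$ means equality up to $o_P(h^2)$. For a variance, it means that the ratio of the two sides tends to one in probability.

Given a $J\times J$ matrix $V=(v_{jk})$, define the vectors $z_k(u)=\sum_jv_{jk}(1,u_j)^\top$ and $Z_{ik}=z_k(X_i)$. Each basic estimator below is the intercept $\beta_0$ in the solution of

$$\sum_{i=1}^n\sum_{k=1}^JK_{ik}Z_{ik}\,(Y_{ik}-\beta_0-\beta_1X_{ik})=0. \tag{2}$$

This is the local linear case of equation (2) of RWC, written one observation at a time.

## 2. Pooled and Component Estimation

The choice $V=I$ gives the pooled estimator $\hat m_{\rm pool}$. Taking $v_{jj}=1$ and all other entries zero gives the local linear fit $\hat m_j$ to the $j$th component alone, and this fit may have its own bandwidth $h_j$. A components estimator is a weighted average $\hat m_W=\sum_jc_j\hat m_j$, with $c_j\ge0$ and $\sum_jc_j=1$. Optimality refers to the leading terms of the mean squared error.

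**Theorem 1.** *Under model (1) and C-1 to C-4,*

$$\operatorname{bias}(\hat m_{\rm pool})\approx\tfrac12h^2m'',\qquad \operatorname{var}(\hat m_{\rm pool})\approx\frac{\gamma(0)\sigma^2}{nhF}.$$

*If $m''\ne0$, the optimal bandwidth and mean squared error are given by*

$$h_{\rm opt}^5=\frac{\gamma(0)\sigma^2}{nF(m'')^2},\qquad {\rm mse}_{\rm opt}=\frac54|m''|^{2/5}\Big\{\frac{\gamma(0)\sigma^2}{nF}\Big\}^{4/5}.$$

*The optimal components estimator is then obtained with $h_j=h_{\rm opt}$ and $c_j=f_j/F$, and has the same asymptotic bias and variance as the optimal pooled estimator.*

Negative weights must be excluded because they permit jackknife bias cancellation, as in Schucany and Sommers (1977). The choice $c_1=4/3$, $c_2=-1/3$, $h_2=2h_1$ has bias $o_P(h_1^2)$ and variance of order $(nh_1)^{-1}$. It therefore beats ${\rm mse}_{\rm opt}$ when $h_1$ is a large enough multiple of $n^{-1/5}$.

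## 3. Quasi-Likelihood Estimation

### 3.1. Ordinary quasi-likelihood estimator

The quasi-likelihood estimator $\hat m_{\rm qle}$ solves (2) with $V=\Sigma^{-1}$. For $s=(s_1,s_2)^\top$, write $s^\perp=(s_2,-s_1)^\top$. Define

$$g(x)=\sum_kI_k(z_k;x),\qquad a=g(0),\qquad b=g'(0),\qquad \Delta=\det(a,b)=b^\perp\cdot a,$$

and

$$\Gamma=\sum_k\sigma_{kk}I_k(z_kz_k^\top),\qquad Q(s)=\gamma(0)\,\frac{s^\perp\cdot\Gamma s^\perp}{(s^\perp\cdot a)^2}. \tag{3}$$

In the notation of RWC, $\Delta$ is the determinant $B(0,0)B(1,1)-B(0,1)B(1,0)$ by which their proof divides.

**Theorem 2.** *Assume C-1 to C-5.*

*(i) If $\Delta\neq0$, then $\hat m_{\rm qle}$ is well defined with probability tending to one, and*

$$\operatorname{bias}(\hat m_{\rm qle})\approx\tfrac12h^2m'',\qquad \operatorname{var}(\hat m_{\rm qle})=O_P\{(nh)^{-1}\}.$$

*If also $nh^3\to\infty$, then $nh\operatorname{var}(\hat m_{\rm qle})\to Q(b)$ in probability.*

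*(ii) In model (1), let the $X_{ij}$ be independent with common density $f$ and variance $\sigma_X^2$, and put $d_J=J\sigma_\alpha^2/(\sigma_\varepsilon^2+J\sigma_\alpha^2)$. Then $\Delta\ne0$, and*

$$\operatorname{var}(\hat m_{\rm qle})\approx\frac{\gamma(0)\sigma^2}{nhJf}\left\{1+\Big(\frac{d_J}{J-d_J}\,\frac{f'}{f}\Big)^2(J-1)\sigma_X^2\right\} \tag{4}$$

*holds if and only if $nh^3\to\infty$.*

The factor in braces is the loss relative to pooling, and the proof shows where it comes from. Put $\rho=d_J/(J-d_J)$. In the setting of (4), the weight given to $Y_{ik}$ is, to first order, the pooled weight multiplied by

$$1+\rho\,\frac{f'}{f}\sum_{j\ne k}(X_{ij}-EX_{ij}).$$

This multiplier is noise contributed by the other covariates in the cluster. Its mean is one, and its mean square is the factor in braces.

The condition $nh^3\to\infty$ holds at the usual rate $h\asymp n^{-1/5}$. RWC do not encounter it because they replace the sample averages by their expectations before computing the variance. If asymptotic bias and variance are defined in that way, our proof gives their formulae under C-2 with no further bandwidth condition; see the end of Appendix A.3. The condition $\Delta\ne0$ cannot be removed from (i), even for a smooth design in model (1); see Appendix A.4.

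### 3.2. Modified quasi-likelihood estimator

If $V$ is diagonal, $Z_{ik}$ does not involve the other covariates in the cluster, and the extra noise disappears. The modified estimator $\hat m_{\rm mqle}$ keeps only the diagonal entries $v_{kk}$ of $\Sigma^{-1}$.

**Theorem 3.** *Under C-1 to C-4,*

$$\operatorname{bias}(\hat m_{\rm mqle})\approx\tfrac12h^2m'',\qquad \operatorname{var}(\hat m_{\rm mqle})\approx\frac{\gamma(0)\sum_kv_{kk}^2\sigma_{kk}f_k}{nh\,(\sum_kv_{kk}f_k)^2}. \tag{5}$$

*In model (1) these agree with the asymptotic bias and variance of the pooled estimator.*

## 4. Discussion

The three theorems rest on one exact identity and one law of large numbers. A central limit theorem enters only for bandwidths so small that $nh^3$ does not diverge. In that range the $Z_{ik}$ in (2) act as weak instruments for the slope, and ratios of normal variables appear, as in Staiger and Stock (1997).

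RWC have a fourth theorem, on a two-step estimator with a tuning constant $\tau$. We do not reprove it. With the same bandwidth in both steps, as in their proof, its variance formula cannot hold for every $\tau>0$; see Appendix A.4. For later work on two-step estimation, see Martins-Filho and Yao (2009). Other ways of using the covariance structure are developed by Wang (2003) and Chen and Jin (2005).

## Appendix

### A.1. Two lemmas

Put $r(x)=m(x)-m(0)-m'x$ and define

$$A_n=\frac1n\sum_{i,k}K_{ik}Z_{ik},\qquad S_n=\frac1{nh^2}\sum_{i,k}K_{ik}Z_{ik}X_{ik},$$

$$B_n=\frac1{nh^2}\sum_{i,k}K_{ik}Z_{ik}\,r(X_{ik}),\qquad C_n=\frac hn\sum_{i,j,k}\sigma_{jk}K_{ij}K_{ik}Z_{ij}Z_{ik}^\top.$$

**Lemma 1.** *Let $w$ be a scalar multiple of $S_n^\perp$ with $w\cdot A_n\ne0$. Then (2) has a unique solution, and its intercept $\hat m$ satisfies*

$$\hat m=\frac{\sum_{i,k}K_{ik}(w\cdot Z_{ik})Y_{ik}}{n\,w\cdot A_n},\qquad \operatorname{bias}(\hat m)=h^2\,\frac{w\cdot B_n}{w\cdot A_n},\qquad \operatorname{var}(\hat m)=\frac{w\cdot C_nw}{nh\,(w\cdot A_n)^2}. \tag{6}$$

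**Proof.** Equation (2) reads $\beta_0A_n+\beta_1h^2S_n=n^{-1}\sum K_{ik}Z_{ik}Y_{ik}$, and $\det(A_n,S_n)\neq0$ by assumption. Taking the inner product with $w$ removes $\beta_1$ and gives the first formula. The weights in that formula sum to one and are orthogonal to the $X_{ik}$, so only $r$ contributes to the bias. The variance formula follows from the independence of the clusters. ∎

Multiplying every $Z_{ik}$ by the same nonsingular $2\times2$ matrix does not change the solution of (2). We may therefore do this before applying Lemma 1.

The second lemma is a form of the standard kernel limit (Parzen (1962)).

**Lemma 2.** *Assume C-2 and C-4 and let $\omega=1$, or assume C-5 as well and let $\omega(u)=1+|u|^2$. Let $L$ be bounded with compact support, and put $L_h(x)=h^{-1}L(x/h)$.*

*(a) If $G$ is continuous and $G/\omega$ is bounded, then $n^{-1}\sum_iL_h(X_{ik})G(X_i)\to I_k(G)\int L$ in mean.*

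*(b) If $j\ne k$ and $\delta_n\to0$, then*

$$E\big[\,|L_h(X_{1k})|\,\omega(X_1)\,1\{|X_{1j}|\le\delta_n\text{ or }|X_1|\ge1/\delta_n\}\big]\to0.$$

**Proof.** We use the following form of dominated convergence (Pratt (1960)): if $\psi_n\to\psi$ and $\Psi_n\to\Psi$ almost everywhere, $|\psi_n|\le\Psi_n$ and $\int\Psi_n\to\int\Psi<\infty$, then $\int\psi_n\to\int\psi$.

Our conditions give $I_k(\omega;x)\to I_k(\omega)<\infty$ as $x\to0$. Hence $I_k(G;x)\to I_k(G)$ whenever $G/\omega$ is bounded and $G$ is continuous at almost every point of $\{u_k=0\}$. For such $G$,

$$E\{L_h(X_{1k})G(X_1)\}=\int L(y)I_k(G;hy)\,dy\to I_k(G)\int L. \tag{7}$$

To obtain (b), apply (7) to $|L|$ and $G=\omega1\{|u_j|\le\delta\text{ or }|u|\ge1/\delta\}$, and let $\delta\downarrow0$.

For bounded $G$, the average in (a) has variance $O\{(nh)^{-1}\}$, so (7) proves (a). For general $G$, truncate at $\pm T$. By (7), the discarded part of the average has mean absolute value at most $I_k\{(|G|-T)_+\}\int|L|+o(1)$, and $I_k\{(|G|-T)_+\}\to0$ as $T\to\infty$. ∎

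We apply Lemma 2 together with two elementary facts. Uniformly over $|X_{ik}|\le Mh$,

$$h^{-2}r(X_{ik})=\tfrac12m''(X_{ik}/h)^2+o(1),\qquad hK_{ij}K_{ik}\le(\sup K)\,K_{ik}1\{|X_{ij}|\le Mh\}. \tag{8}$$

The first reduces $B_n$ to averages covered by part (a). The second shows, by part (b), that the terms of $C_n$ with $j\ne k$ tend to zero in mean. The terms with $j=k$ are covered by part (a), because $hK_h^2=(K^2)_h$.

### A.2. Proof of Theorems 1 and 3

Let $V$ be any nonzero diagonal matrix with nonnegative entries, and put $p=\sum_kv_{kk}f_k>0$. Rescale so that $Z_{ik}=v_{kk}(1,X_{ik}/h)^\top$, which is bounded where $K_{ik}\neq0$. Apply (8) and Lemma 2 with $\omega=G=1$, absorbing the powers of $X_{ik}/h$ into $L$. This gives

$$A_n\to\binom p0,\qquad hS_n\to\binom0p,\qquad B_n\to\frac{m''}2\binom p0,\qquad C_n\to\begin{pmatrix}\gamma(0)&0\\0&\gamma(2)\end{pmatrix}\sum_kv_{kk}^2\sigma_{kk}f_k.$$

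Taking $w=hS_n^\perp\to(p,0)^\top$ in (6) yields (5) for every such $V$. In model (1) the diagonal of $\Sigma^{-1}$ is constant and $\sigma_{kk}=\sigma^2$. This proves Theorem 3, and also gives the bias and variance of $\hat m_{\rm pool}$ and of each $\hat m_j$.

By (6), the weight of $Y_{ij}$ in $\hat m_j$ is $O_P(1)K_{h_j}(X_{ij})/n$, uniformly in $i$. For $j\ne k$, Lemma 2(b) therefore gives

$$|\operatorname{cov}(\hat m_j,\hat m_k)|\le\frac{O_P(1)}{nh_j}\cdot\frac1n\sum_iK_{h_k}(X_{ik})1\{|X_{ij}|\le Mh_j\}=o_P\{(nh_j)^{-1}\}.$$

The same bound holds with $j$ and $k$ exchanged, so the correlation tends to zero. Define $h$ by $h^2=\sum_jc_jh_j^2$. Then

$$\operatorname{bias}(\hat m_W)\approx\tfrac12h^2m'',\qquad\operatorname{var}(\hat m_W)\approx\frac{\gamma(0)\sigma^2}n\sum_j\frac{c_j^2}{h_jf_j}.$$

The Cauchy–Schwarz inequality and the convexity of $x^{-1/4}$ give

$$F\sum_j\frac{c_j^2}{h_jf_j}\ \ge\ \Big(\sum_jc_jh_j^{-1/2}\Big)^2\ \ge\ \frac1h,$$

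with equality when $h_j=h$ and $c_j=f_j/F$. So the pooled estimator with bandwidth $h$ has the same leading bias as $\hat m_W$ and no larger leading variance, and this choice of $h_j$ and $c_j$ matches it. Minimizing $h^4(m'')^2/4+\gamma(0)\sigma^2/(nhF)$ over $h$ gives $h_{\rm opt}$ and ${\rm mse}_{\rm opt}$. ∎

### A.3. Proof of Theorem 2

Each $z_k$ is affine, so (8) and Lemma 2 apply with $\omega(u)=1+|u|^2$. They give, in mean,

$$A_n\to a,\qquad B_n\to\tfrac12m''a,\qquad C_n\to\gamma(0)\Gamma. \tag{9}$$

Suppose that some multiple of $S_n$ converges in distribution to a vector $s$ with $s^\perp\cdot a\ne0$ almost surely. By Lemma 1, (9) and the continuous mapping theorem, the estimator then exists with probability tending to one, and

$$h^{-2}\operatorname{bias}(\hat m_{\rm qle})\xrightarrow{P}\tfrac12m'',\qquad nh\operatorname{var}(\hat m_{\rm qle})\xrightarrow{d}Q(s). \tag{10}$$

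It remains to find $s$. Let $L(y)=yK(y)$. Since $\int L=0$ and $\int yL(y)\,dy=1$,

$$ES_n=\int L(y)\,\frac{g(hy)-g(0)}h\,dy\to b. \tag{11}$$

Also $(nh^3)^{1/2}S_n=\sum_i\xi_i$, where the vectors $\xi_i=(nh)^{-1/2}\sum_kL(X_{ik}/h)Z_{ik}$ are independent and identically distributed. The argument for $C_n$, with $L$ in place of $K$ and $1$ in place of $\sigma_{jk}$, gives

$$nE(\xi_1\xi_1^\top)\to\gamma(2)\Gamma_0,\qquad\text{where }\Gamma_0=\sum_kI_k(z_kz_k^\top). \tag{12}$$

*The case $nh^3\to\infty$.* By (12), $\operatorname{cov}(S_n)=O\{(nh^3)^{-1}\}$. Hence $S_n\to b$ in probability, and (10) holds with $s=b$ because $b^\perp\cdot a=\Delta\ne0$. This proves (i) for such bandwidths.

*Smaller bandwidths.* If $V$ is diagonal, the bias and the order of the variance were found in A.2, so suppose it is not. Convergence in probability and tightness can be checked along subsequences, so we may assume that $(nh^3)^{1/2}\to\lambda<\infty$. Then $nE\xi_1\to\lambda b$ by (11). Moreover,

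$$n|\xi_1|^2\le\text{const}\cdot\omega(X_1)\sum_k(L^2)_h(X_{1k})\le\text{const}\cdot\omega(X_1)/h.$$

Since $nh\to\infty$, for fixed $\epsilon>0$ the event $|\xi_1|>\epsilon$ forces $|X_1|\ge1/\delta_n$ for some $\delta_n\to0$. Lemma 2(b) now gives Lindeberg's condition, $nE[|\xi_1|^21\{|\xi_1|>\epsilon\}]\to0$. By (12) and the Lindeberg–Feller theorem,

$$(nh^3)^{1/2}S_n\xrightarrow{d}s\sim N\{\lambda b,\gamma(2)\Gamma_0\}. \tag{13}$$

The matrix $\Gamma_0$ is positive definite. Indeed, if $w\cdot\Gamma_0w=0$, each affine function $w\cdot z_k$ vanishes on a subset of $\{u_k=0\}$ of positive measure, and so on the whole hyperplane. Thus $w_2v_{jk}=0$ for all $j\ne k$, and $w_1Ve=0$. As $V$ is invertible and not diagonal, $w=0$.

It follows that $s$ has a density on $\mathbb R^2$. Since $\Delta\neq0$ implies $a\ne0$, we have $s^\perp\cdot a\ne0$ almost surely. So (10) applies, and (i) is proved.

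*Independent covariates.* In model (1), $V$ is proportional to the matrix with diagonal entries $1$ and off-diagonal entries $-\rho$, and its column sums are equal and positive. After a nonsingular linear transformation, which multiplies $\Delta$ by a nonzero constant, we may take

$$z_k(u)=\Big(1,\ u_k-\rho\sum_{j\ne k}(u_j-EX_{1j})\Big)^\top.$$

Given $X_{ik}=x$, the second coordinate of $Z_{ik}$ has mean $x$ and variance $\kappa=\rho^2(J-1)\sigma_X^2>0$. Therefore $g(x)=Jf(x)(1,x)^\top$, and

$$a=J\binom f0,\qquad b=J\binom{f'}f,\qquad\Delta=(Jf)^2\neq0,\qquad\Gamma=\sigma^2Jf\begin{pmatrix}1&0\\0&\kappa\end{pmatrix}.$$

Substituting in (3) gives

$$Q(s)=\frac{\gamma(0)\sigma^2}{Jf}\Big\{1+\kappa\Big(\frac{s_1}{s_2}\Big)^2\Big\}.$$

If $nh^3\to\infty$, then $s=b$ and (10) is (4). Otherwise (13) holds along a subsequence. There $s$ has a density, so the limit $Q(s)$ is not constant and (4) fails. This proves (ii). ∎

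The quantities computed by RWC are those in (6) with $A_n,B_n,C_n,S_n$ replaced by their expectations. By (9) and (11), these have the limits in (10) with $s=b$ for every bandwidth satisfying C-2, provided $\Delta\ne0$. This justifies the remark in Section 3.1.

### A.4. Two counterexamples

*A vanishing determinant.* Take model (1) with $J=2$, so that $0<\rho<1$, and fix $\mu>\rho^{-1/2}$. Let $X_{i1}$ and $X_{i2}$ be independent $N(\pm\mu,1)$ variables given a common fair random sign. This design is smooth with normal tails, and

$$E(X_{i2}\mid X_{i1}=x)=\mu\tanh(\mu x),\qquad f'(x)/f(x)=\mu\tanh(\mu x)-x.$$

In these coordinates, and up to a nonsingular linear transformation,

$$g(x)=2f(x)\big(1,\ x-\rho\mu\tanh(\mu x)\big)^\top.$$

Estimate $m$ at the point $x_0>0$ where $\rho\mu^2\operatorname{sech}^2(\mu x_0)=1$. There $b=\{f'(x_0)/f(x_0)\}a$, so $\Delta=0$. Also $b\ne0$, because $f'/f$ vanishes at $0$ and has derivative at least $1/\rho-1>0$ on $[0,x_0]$.

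Let $nh^3\to\infty$ and take $w=S_n^\perp\to b^\perp$ in (6). Then $w\cdot A_n\to0$, while $w\cdot C_nw$ has a positive limit because $\Gamma=\sigma^2\Gamma_0$ is positive definite. Hence $nh\operatorname{var}(\hat m_{\rm qle})\to\infty$ in probability, where a singular system counts as having infinite variance.

*The two-step estimator.* This estimator applies the pooled smoother to the responses

$$\hat m_{\rm pool}(X_i)+\tau\Sigma^{-1/2}\{Y_i-\hat m_{\rm pool}(X_i)\}.$$

Suppose that both steps use the bandwidth $h$ and are well defined with probability tending to one. Let $q_n(\tau)$ be $nh$ times the conditional variance. Theorem 4 of RWC states that $q_n(\tau)\to\gamma(0)\tau^2/F$ for every $\tau>0$. Since $q_n$ is a quadratic polynomial, this would imply

$$q_n(0)=3q_n(1)-3q_n(2)+q_n(3)\to0.$$

At $\tau=0$, however, the estimator is a linear combination, with coefficients summing to one, of the $N=O_P(nh)$ responses whose covariates lie within $2Mh$ of $x_0$. In model (1) its variance is therefore at least $\sigma_\varepsilon^2/N$. So $q_n(0)$ is bounded away from zero in probability, a contradiction.
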